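# On the optimal ordering of wavelets for reconstructions from Fourier samples: bit reversal and the stable sampling ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized sampling recovers $N$ Daubechies wavelet coefficients of a compactly supported function of one variable from $M$ uniform Fourier samples. A critical ratio $M/N\approx\eta^*$ is known to suffice when the $N$ wavelets fill complete scales, but the usual ordering of the basis needs twice as many samples for some other $N$. We ask how much of this loss can be avoided by reordering the basis. Our first result is that, if each scale is listed in bit-reversed order, then any fixed ratio above $\eta^*$ gives uniformly stable and quasi-optimal reconstructions for all large $N$.

Our second result determines the best trade-off between oversampling and stability. Among orderings that list the scales from coarse to fine, and for every sufficiently large bound $\theta$ on the condition number, bit reversal has the smallest stable sampling ratio. We compute this ratio exactly. It has the expansion $\eta^*(1+\gamma\theta^{-2}+O(\theta^{-4}))$, with $\gamma=\pi/2$ for the Haar wavelet. Finally, we show that no ordering, even one that mixes scales, attains $\eta^*$ with bounded condition numbers.

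## 1. Introduction

In applications such as Magnetic Resonance Imaging, a function is measured through its Fourier transform but is best represented in a wavelet basis. Generalized sampling [3, 5] passes from one description to the other by fitting the first $N$ wavelets to the first $M$ samples in the least-squares sense. Its cost is measured by the stable sampling rate $\Theta(N;\theta)$, the least $M$ for which the condition number is below $\theta$, and by the stable sampling ratio $\eta(\theta)=\limsup_N\Theta(N;\theta)/N$.

### 1.1 The staircase

Adcock, Hansen and Poon [6] proved that the stable sampling rate is linear. For Daubechies wavelets they identified a critical ratio $\eta^*$, showed that it is attained along complete scales, and deduced that
$$\eta^*\le\eta(\theta)\le2\eta^*$$
for large $\theta$. Their computations show a staircase: soon after a new scale is begun, the rate jumps to the value needed for the entire scale. They concluded that incomplete scales offer no advantage in sampling rate [6, Remarks 4.6 and 8.1].

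However, "the first $N$ wavelets" depends on a convention, namely that each scale is listed from left to right. This suggests a question. *Which ordering of the wavelet basis has the smallest stable sampling ratio, and how small is that ratio?*

### 1.2 Main results

We work in the setting of [6], with Daubechies wavelets of any order. Let $\theta_0=1/|\hat\phi(\pi)|$, where $\phi$ is the scaling function.

We first show that the staircase comes from the ordering. If each scale is listed in bit-reversed order, then $\eta(\theta)\le\eta^*(1+\theta_0^2/\theta^2)$ for all $\theta>\theta_0$. The left-to-right ordering has $\eta(\theta)=2\eta^*$ for all such $\theta$. Reordering therefore saves up to half of the samples, with no change to the basis or the algorithm.

Second, we prove that every coarse-to-fine ordering has $\eta(\theta)\ge\eta^*(1+\tau(\theta))$ for $\theta>\theta_0$, where $\tau(\theta)\ge\theta_0^2/(2\theta^2)$ solves an explicit scalar equation. For sufficiently large $\theta$, bit reversal attains this bound exactly. The number $\tau(\theta)$ is the extra bandwidth required by a single wavelet of a new scale. Thus, under bit reversal, the later wavelets of that scale never force a larger ratio.

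Third, every ordering has $\eta(\theta)\ge\eta^*(1+e^{-C\theta^2})$. The critical ratio can be approached but not reached.

### 1.3 Related works

The analysis of [6] has been extended to two dimensions [4] and to nonuniform samples [1, 2], and fast algorithms are given in [11]. The sampling estimates in these works are proved for complete scales. Random sampling needs $O(N\log N)$ samples for general bases [10]. Orderings have been optimized for the decay rate of coherence [13], which does not depend on the order within a scale. We know of no earlier study of their effect on the stable sampling ratio.

The closest precedent for our method is the work of Córdova, Gautschi and Ruscheweyh [8]. They analysed the singular values of square Vandermonde matrices with van der Corput (bit-reversed) nodes, and found condition numbers $O(\sqrt N)$. Lemma 5.2 is a bound for the rectangular matrices, and the Haar case $M=N$ below is a wavelet counterpart of their result. Splitting frequencies into arithmetic progressions is also a familiar way to construct exponential Riesz bases [14, 17].

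Our third result is similar in spirit to irregularity theorems for nested point sets, such as [7]. Its proof uses a trace count in the manner of Landau [15], together with Fejér's device of a large trigonometric polynomial with a bounded conjugate [18].

### 1.4 Outline

Section 2 fixes the setting and Section 3 illustrates it with the Haar basis. The theorems are stated in Section 4 and proved in Sections 5–7. Section 8 lists what remains open.

## 2. Generalized sampling

### 2.1 The wavelet reconstruction and Fourier sampling spaces

We write $\hat f(\xi)=\int f(x)e^{-ix\xi}\,dx$. Let $\phi$ and $\psi$ be the Daubechies scaling function and wavelet with $\nu\ge1$ vanishing moments. They are bounded and supported in $[0,a]$, where $a=2\nu-1$. We use the following standard facts [9, Chapters 5–7], [12, Chapter 2]. One has $|\hat\phi(\xi)|\le C/|\xi|$ and
$$\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi),\qquad\hat\psi(2\xi)=m_1(\xi)\hat\phi(\xi),\qquad|m_0(\xi)|^2=1-c_\nu\int_0^\xi\sin^{2\nu-1}y\,dy,\tag{2.1}$$
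where $\hat\phi(0)=1$ and $c_\nu>0$ is determined by $m_0(\pi)=0$. The matrix with rows $(m_0(\xi),m_1(\xi))$ and $(m_0(\xi+\pi),m_1(\xi+\pi))$ is unitary.

Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$, and define $\phi_{j,k}$ likewise. As in [6], the reconstruction system is
$$\Omega=\{\phi_{0,k}:|k|\le a-1\}\cup\{\psi_{j,k}:j\ge0,\ 1-a\le k\le2^ja-1\}.$$
Its elements are supported in $[1-a,2a-1]$. The scaling functions and the wavelets of scales $j<R$ together number
$$N_R=2^Ra+(R+1)(a-1).$$

Fix a sampling density $0<\epsilon\le1/(3a-2)$. Let $e_l(x)=\sqrt\epsilon\,e^{2\pi i\epsilon lx}$, restricted to an interval of length $1/\epsilon$ that contains $[1-a,2a-1]$. Let $P_M$ be the orthogonal projection onto the span of the $e_l$ with $-\lfloor M/2\rfloor\le l\le\lceil M/2\rceil-1$. We call these indices *sampled*. The two constants that govern the problem are
$$\eta^*=\frac1{\epsilon a},\qquad\theta_0=\frac1{|\hat\phi(\pi)|}.$$

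### 2.2 Orderings and the stable sampling ratio

An *ordering* is an enumeration $\varphi_1,\varphi_2,\dots$ of $\Omega$. Given one, put $\mathcal T_N=\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$ and, for $\theta>1$,
$$C_{N,M}=\inf_{f\in\mathcal T_N,\ \|f\|=1}\|P_Mf\|,\qquad\Theta(N;\theta)=\min\{M:1/C_{N,M}<\theta\},\qquad\eta(\theta)=\limsup_{N\to\infty}\frac{\Theta(N;\theta)}N.$$
Both the condition number and the quasi-optimality constant of generalized sampling equal $1/C_{N,M}$. Moreover, any method that reproduces $\mathcal T_N$ from these $M$ samples has condition number at least $1/C_{N,M}$ [5]. Our lower bounds therefore apply to all such methods.

**Definition 2.1.** An ordering is *coarse-to-fine* if it lists the scaling functions first and then the wavelets by nondecreasing scale. For $k\equiv\sum_{i<j}k_i2^i\pmod{2^j}$ with $k_i\in\{0,1\}$, let
$$\rho_j(k)=\sum_{i<j}k_i2^{-i-1}.$$
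A coarse-to-fine ordering is *bit-reversed* if the wavelets $\psi_{j,k}$ of each scale are listed by nondecreasing $\rho_j(k)$. Ties may be broken arbitrarily.

## 3. Examples

Take the Haar basis with $\epsilon=1$, so that $\eta^*=1$ and $\theta_0=\pi/2$. Bit reversal lists the wavelets of scale $3$ as $k=0,4,2,6,1,5,3,7$. Theorem 4.1 gives
$$\frac1{C_{N,M}}\le\frac\pi2\sqrt{\frac N{M-N+1}},\qquad2\le N\le M<2N.\tag{3.1}$$

1. **Mild oversampling.** If $M\ge1.1N$, the condition number is below $5$ for every $N$. In the left-to-right ordering, no fixed ratio below $2$ keeps it bounded (Remark 6.1).

2. **No oversampling.** If $M=N$, generalized sampling becomes the consistent reconstruction, whose instability motivated [3]. After bit reversal its condition number is at most $\frac\pi2\sqrt N$. For $f\in H^1(0,1)$ the best approximation error is $O(N^{-1})$, so the consistent reconstruction converges. No coarse-to-fine ordering improves the order $\sqrt N$ (Remark 5.6).

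## 4. Main results

Throughout, the wavelet is a Daubechies wavelet and $0<\epsilon\le1/(3a-2)$.

### 4.1 Removal of the staircase

**Theorem 4.1.** *For a bit-reversed ordering and every $\theta>\theta_0$,*
$$\eta(\theta)\le\eta^*\left(1+\frac{\theta_0^2}{\theta^2}\right).$$
*If $1/\epsilon\in\mathbb N$, then for all $N\ge2a$ and $M\ge\eta^*N$,*
$$C_{N,M}^2\ge\frac1{\theta_0^2}\min\left\{1,\ \frac{M+1}{\eta^*N}-1\right\}.\tag{4.1}$$

### 4.2 Optimality of bit reversal

Define
$$p(x)=|m_0(\pi x/2)|^2,\qquad h(x)=|\hat\phi(\pi x/2)|^2.$$
For $\theta>\theta_0$ put $\lambda=\theta^{-2}$, and define $u$ and $v$ on $[0,1]$ by
$$\frac1{u(r)}=\frac{1-p(1-r)}{h(1-r)-\lambda}+\frac{p(1-r)}{h(1+r)-\lambda},\qquad\frac1{v(r)}=\frac{p(1-r)}\lambda-\frac{1-p(1-r)}{h(1-r)-\lambda}.\tag{4.2}$$
Both are positive and continuous, by Lemma 5.3. Hence there is a unique $\tau=\tau(\theta)\in(0,1)$, depending continuously on $\theta$, such that
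$$\int_0^\tau u(r)\,dr=\int_\tau^1v(r)\,dr.\tag{4.3}$$

**Theorem 4.2.**

*(i) For $\theta>\theta_0$ one has $\tau(\theta)\ge\theta_0^2/(2\theta^2)$. As $\theta\to\infty$,*
$$\tau(\theta)=\frac\gamma{\theta^2}+O(\theta^{-4}),\qquad\gamma=\frac{\theta_0^2}\pi\int_0^{\pi/2}\frac{d\xi}{|m_0(\xi)|^2}.$$

*(ii) Every coarse-to-fine ordering has $\eta(\theta)\ge\eta^*(1+\tau(\theta))$ for all $\theta>\theta_0$.*

*(iii) There is $\theta_1\ge\theta_0$, depending only on $\nu$, such that every bit-reversed ordering has*
$$\eta(\theta)=\eta^*(1+\tau(\theta))\qquad\text{for all }\theta>\theta_1.$$

For the Haar wavelet, $|m_0(\xi)|^2=\cos^2(\xi/2)$ and so $\gamma=\pi/2$.

### 4.3 The critical ratio is never attained

**Theorem 4.3.** *There is $C>0$, depending only on the wavelet, such that every ordering of $\Omega$ satisfies*
$$\eta(\theta)\ge\eta^*\left(1+e^{-C\theta^2}\right)\qquad\text{for all }\theta>1.$$

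## 5. Proof of Theorem 4.1

We reduce to a periodic problem, prove an inequality for bit-reversed index sets, and then eliminate the complete scales. These tools are used again in Section 6.

### 5.1 Reduction to the circle

Superscripts in the next lemma indicate the sampling density.

**Lemma 5.1.** *If $\epsilon_1,\epsilon_2<1/(3a-2)$ and $1<\theta<\theta'$, then $\epsilon_2\eta^{\epsilon_2}(\theta')\le\epsilon_1\eta^{\epsilon_1}(\theta)$ for every ordering.*

*Proof.* Fix $\delta>0$ and a smooth $\omega$ with $\mathbf 1_{[-1,1]}\le\omega\le\mathbf 1_{(-1-\delta,1+\delta)}$. Define $K_B$ by $\hat K_B=\omega(\cdot/B)$. For a unit vector $f\in\mathcal T_N$ we have $|\hat f|^2=\hat A$, where $|A|\le1$ and $A$ is supported in $[2-3a,3a-2]$. By Poisson summation,
$$\epsilon\sum_l\omega(2\pi\epsilon l/B)\,|\hat f(2\pi\epsilon l)|^2=\sum_j(K_B*A)(j/\epsilon).$$
The term $j=0$ does not depend on $\epsilon$. If $1/\epsilon>3a-2$, the sum of the other terms tends to $0$ as $B\to\infty$, uniformly in $f$ and $N$. Taking $B=\pi\epsilon_1M_1$ gives
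$$\|P^{\epsilon_2}_{M_2}f\|^2\ge\|P^{\epsilon_1}_{M_1}f\|^2-o(1)\qquad(M_1\to\infty)$$
whenever $\epsilon_2M_2\ge(1+\delta)\epsilon_1M_1$. Apply this with $M_1=\Theta^{\epsilon_1}(N;\theta)\ge N$, and let $\delta\to0$. ∎

All our bounds on $\epsilon\eta(\theta)$ are continuous in $\theta$ on open intervals, and the endpoint density $1/(3a-2)$ is the reciprocal of an integer. It is therefore enough to prove the three theorems when
$$b=1/\epsilon\in\mathbb N,$$
which we assume from now on. For Theorem 4.3 only $b=3a-2$ and $b=3a-1$ are needed, so the constants in its proof may depend on $b$.

We identify the sampling interval with the circle $\mathbb R/b\mathbb Z$. Then $\Omega$ is a subset of the periodized orthonormal wavelet basis. With
$$n=2^Rb,$$
the periodized functions $\phi_{R,k}$ and $\psi_{R,k}$, $k\in\mathbb Z_n$, are orthonormal. The $\phi_{R,k}$ span the space $V_R$ generated by the periodized scaling functions and wavelets of scale below $R$. For $d\in\ell^2(\mathbb Z_n)$ we write $\hat d_l=n^{-1/2}\sum_kd_ke^{-2\pi ikl/n}$.

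### 5.2 A large sieve inequality

**Lemma 5.2.** *Let $s\in2^{-R}\{1,\dots,2^R\}$, and let $d$ be supported on $\Lambda=\{k\in\mathbb Z_n:\rho_R(k)<s\}$. For any set $\mathcal J$ of $L$ consecutive integers with $1\le L\le n$,*
$$\sum_{l\in\mathcal J}|\hat d_l|^2\le\left(s+\frac{L-1}n\right)\|d\|^2.$$

*Proof.* Put $K=|\Lambda|=sn$. Let $\beta(n,K,L)$ be the squared norm of the matrix $(e^{-2\pi ikl/n})_{l\in\mathcal J,k\in\Lambda}$, which does not depend on the position of $\mathcal J$. We show by induction on $R$ that
$$\beta(n,K,L)\le K+L-1.$$
Since $\beta\le n$, this holds if $K+L>n$, and in particular if $R=0$. Suppose that $K+L\le n$ and put $n'=n/2$. We use the identities
$$\rho_R(2k)=\tfrac12\rho_{R-1}(k),\qquad\rho_R(2k+1)=\tfrac12+\tfrac12\rho_{R-1}(k),$$
and the fact that the squared norm is subadditive under splitting the rows, or the columns, into two blocks.

If $K,L\le n'$, then $\Lambda$ consists of even residues and $\beta(n,K,L)=\beta(n',K,L)$.

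If $K>n'$, then $L<n'$ and $\Lambda$ contains all even residues. Separating even from odd columns gives $\beta(n,K,L)\le n'+\beta(n',K-n',L)$.

If $L>n'$, then $K<n'$ and $\Lambda$ consists of even residues. Separating the first $n'$ rows gives $\beta(n,K,L)\le n'+\beta(n',K,L-n')$.

In each case the induction hypothesis yields the claim. ∎

The classical sharp large sieve [16] has the reciprocal of the minimal separation of the nodes $k/n$ in place of $K$. Here that reciprocal can be almost $2K$, which would be too large for our purpose.

### 5.3 Eliminating the complete scales

In this subsection $0<\lambda<\theta_0^{-2}$.

**Lemma 5.3.**

*(i) The function $p$ is even, strictly concave on $[-1,1]$, and decreases from $1$ to $1/2$ on $[0,1]$. The function $1/h$ is increasing and convex on $[0,2]$, and $h(1)=2h(2)=2\theta_0^{-2}$. For $t\in[0,1]$,*
$$p(1-t)\ge\frac{1+t}2,\qquad h(1+t)\ge\frac{h(1)}{1+t}.\tag{5.1}$$

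*(ii) The function $U=u+\lambda$ is nonincreasing, and $h(1+r)\le U(r)\le U(0)=h(1)$. Uniformly for $\lambda\le h(2)/2$, one has $|U'(r)|\le Cr$.*

*(iii) One has $v=\lambda(1+W)$, where $W$ is nonincreasing and*
$$0\le W_0\le W\le\frac{W_0}{1-\lambda/h(2)},\qquad W_0(r)=\frac1{p(1-r)}-1\le1.$$

*Proof.* (i) By (2.1), $p'(x)$ is a negative multiple of $\sin^{2\nu-1}(\pi x/2)$, and unitarity gives $p(x)+p(2-x)=1$. The statements about $p$ follow. Also $h(2x)=p(x)h(x)$, so $1/h(x)=\prod_{j\ge1}1/p(2^{-j}x)$. On $[0,2]$ this is a product of positive, increasing, convex functions. Comparing $p$ and $1/h$ with their chords gives (5.1).

(ii) The function $\sigma=1/(h-\lambda)$ is an increasing convex function of $1/h$, so it is increasing and convex on $[0,2]$. We have
$$\frac1{u(r)}=\frac{\sigma(1-r)+\sigma(1+r)}2+\Big(p(1-r)-\frac12\Big)\big(\sigma(1+r)-\sigma(1-r)\big).$$
Both terms are nondecreasing on $[0,1]$, and their sum is at most $\sigma(1+r)$. The expression is even in $r$ and smooth in $(r,\lambda)\in[-1,1]\times[0,h(2)/2]$, which gives the bound on $U'$.

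(iii) Since $p(1-r)h(1-r)=h(2-2r)\ge h(2)$, formula (4.2) gives $W(r)=W_0(r)/(1-\lambda/h(2-2r))$. The claims follow from (i). ∎

The functions $u$ and $v$ arise from the following minimization.

**Lemma 5.4.** *Let $\xi\in[0,2\pi)$ and $r=|1-\xi/\pi|$. Label the numbers $\xi$ and $\xi-2\pi$ as $\xi',\xi''$ so that $|\xi'|=\pi(1-r)$ and $|\xi''|=\pi(1+r)$. For $c,d\in\mathbb C$ put $F=c\hat\phi+d\hat\psi$. Then*
$$\min_c\left[|F(\xi')|^2+|F(\xi'')|^2-\lambda(|c|^2+|d|^2)\right]=u(r)|d|^2,$$
$$\min_c\left[|F(\xi')|^2-\lambda(|c|^2+|d|^2)\right]=-v(r)|d|^2.$$
*For $d=1$, the minimizers are bounded measurable functions of $\xi$.*

*Proof.* In both quadratics the coefficient of $|c|^2$ is at least $h(2)-\lambda>0$. Hence the minimizers exist, are unique, and are bounded and measurable.

Put $z'=cm_0(\xi'/2)+dm_1(\xi'/2)$, and define $z''$ likewise. Then $|F(\xi')|^2=h(1-r)|z'|^2$ and $|F(\xi'')|^2=h(1+r)|z''|^2$. By unitarity,
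$$|c|^2+|d|^2=|z'|^2+|z''|^2,\qquad d=\alpha'z'+\alpha''z'',$$
where $|\alpha'|^2=1-p(1-r)$ and $|\alpha''|^2=p(1-r)$. Under this constraint, the stationary value of $A|z'|^2+B|z''|^2$ is $|d|^2/(|\alpha'|^2/A+|\alpha''|^2/B)$. Take $A=h(1-r)-\lambda$, and either $B=h(1+r)-\lambda$ or $B=-\lambda$. ∎

**Proposition 5.5.** *Let $M>n$ and $f=\sum_{k\in\mathbb Z_n}(c_k\phi_{R,k}+d_k\psi_{R,k})$. For $0\le l<n$ put $r_l=|1-2l/n|$, and let $I$ be the set of such $l$ for which both $l$ and $l-n$ are sampled. Then*
$$\|P_Mf\|^2-\lambda\|f\|^2\ge\sum_{l\in I}u(r_l)|\hat d_l|^2-\sum_{l\notin I}v(r_l)|\hat d_l|^2.\tag{5.2}$$
*If $M\le2n$, then for each $d$ equality holds for some $c$. If $M\ge2n$, then $\|P_Mf\|\ge\|f\|/\theta_0$.*

*Proof.* We have
$$\langle f,e_l\rangle=\hat c_l\,\hat\phi(2\pi l/n)+\hat d_l\,\hat\psi(2\pi l/n),\qquad\|f\|^2=\sum_{l=0}^{n-1}\left(|\hat c_l|^2+|\hat d_l|^2\right).$$
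Of the two indices $l$ and $l-n$, one of least modulus is always sampled. Apply Lemma 5.4 with $\xi=2\pi l/n$, sum over $l$, and discard any samples outside $[-n,n-1]$. Nothing is discarded if $M\le2n$. If $M\ge2n$, then $I$ contains every $l$, so the right side of (5.2) is nonnegative for every $\lambda<\theta_0^{-2}$. ∎

For $n<M<2n$, the set $I$ consists of $M-n$ consecutive integers, and
$$\{l:r_l<M/n-1\}\subset I\subset\{l:r_l\le M/n-1\}.\tag{5.3}$$

### 5.4 The proof

*Proof of Theorem 4.1.* Choose $R\ge0$ with $N_R<N\le N_{R+1}$, and put
$$s=\min\left\{1,\ 2^{-R}\lceil(N-N_R)/a\rceil\right\}.$$
Each value of $\rho_R$ is taken by at least $a$ wavelets of scale $R$ in $\Omega$. Hence every $f\in\mathcal T_N$ has the form in Proposition 5.5, with $d$ supported on $\{\rho_R<s\}$. Since $N_R\ge2^Ra+a-1$, we also have $2^Ra(1+s)\le N$, that is,
$$n(1+s)\le\eta^*N.\tag{5.4}$$
In particular $M>n$.

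If $M\ge2n$ or $d=0$, Proposition 5.5 gives $\|P_Mf\|\ge\|f\|/\theta_0$. Otherwise normalize so that $\|d\|=1$, and put $m=\sum_{l\in I}|\hat d_l|^2$. The complement of $I$ consists of $2n-M$ consecutive residues modulo $n$. By Lemma 5.2 and (5.4),
$$m\ge1-s-\frac{2n-M-1}n=\frac{M+1-n(1+s)}n\ge\frac{M+1}{\eta^*N}-1.\tag{5.5}$$

Let $t=M/n-1$, $p_t=p(1-t)$ and $h_t=h(1+t)$. By (5.1), $p_th_t\ge\theta_0^{-2}$. Take any $0<\lambda<m\theta_0^{-2}$. From (4.2), (5.3) and monotonicity,
$$u(r_l)\ge h_t-\lambda\quad(l\in I),\qquad v(r_l)\le\frac{\lambda(h_t-\lambda)}{p_th_t-\lambda}\quad(l\notin I).$$
The right side of (5.2) is therefore at least
$$(h_t-\lambda)\left(m-\frac{(1-m)\lambda}{p_th_t-\lambda}\right)=\frac{(h_t-\lambda)(mp_th_t-\lambda)}{p_th_t-\lambda}\ge0.$$
Thus $\|P_Mf\|^2\ge m\theta_0^{-2}\|f\|^2$, and (5.5) proves (4.1). The bound on $\eta(\theta)$ follows on taking $M=\lceil\eta^*N(1+\theta_0^2/\theta^2)\rceil$. ∎

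**Remark 5.6.** Take the Haar basis with $\epsilon=1$, any coarse-to-fine ordering, and $M=N=2^R+1$ with $R\ge2$. Then $c$ is unrestricted, $I=\{n/2\}$, and $|\hat d_l|^2=1/n$ when $\|d\|=1$. The right side of (5.2) is at most $h(1)/n-\lambda$. Since equality can be attained and $h(1)=8/\pi^2$, we obtain $1/C_{N,N}\ge\pi\sqrt{(N-1)/8}$.

## 6. Proof of Theorem 4.2

Throughout this section $\lambda=\theta^{-2}$, and implied constants depend only on $\nu$.

### 6.1 The size of $\tau$

In the notation of Lemma 5.3, equation (4.3) reads
$$\int_0^\tau U=\lambda+\lambda\int_\tau^1W.\tag{6.1}$$
Hence $\tau h(1)\ge\lambda$, which is the first claim of (i). As $\lambda\to0$, the function $W$ stays bounded and $U\ge h(2)$, so $\tau=O(\lambda)$. Substituting this in (6.1) gives
$$\tau h(1)=\lambda(1+w)+O(\lambda^2),\qquad w=\int_0^1W_0>0.\tag{6.2}$$
Since $(1+w)/h(1)=\gamma$, part (i) follows.

### 6.2 The cost of one wavelet

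Fix $0<t<\tau$. Consider functions $f_0=\psi+\sum_kc_k\phi(\cdot-k)$ on the real line, with $c\in\ell^2(\mathbb Z)$. Minimizing pointwise in frequency by Lemma 5.4, we find
$$\min_c\left(\frac1{2\pi}\int_{|\xi|\le\pi(1+t)}|\hat f_0|^2-\lambda\|f_0\|^2\right)=\int_0^tu-\int_t^1v<0.$$
By continuity there is a sequence $c$, supported in some finite range $|k|\le D$, for which
$$\frac1{2\pi}\int_{|\xi|\le\pi(1+t)}|\hat f_0|^2<\lambda\|f_0\|^2.\tag{6.3}$$

Take any coarse-to-fine ordering and a large $R$. If $0\le k\le(2^R-1)a$, then $\phi_{R,k}$ is supported in $[0,a]$ and so belongs to $\mathcal T_{N_R}$ (see also [6, Lemma 5.1]). Among the first $2D+2a$ wavelets of scale $R$, at least one has an index $k_0$ with $D\le k_0\le(2^R-1)a-D$. Hence
$$f=2^{R/2}f_0(2^R\cdot-k_0)\in\mathcal T_N,\qquad N=N_R+2D+2a.$$
For $M=\lfloor n(1+t)\rfloor$, the quantity
$$\|P_Mf\|^2=\frac1n\sum_{l\text{ sampled}}|\hat f_0(2\pi l/n)|^2$$
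is a Riemann sum for the left side of (6.3). Thus $\Theta(N;\theta)>M$ for large $R$. Since $M/N\to\eta^*(1+t)$, letting $t\uparrow\tau$ proves (ii).

**Remark 6.1.** The same argument confirms the factor two suggested by the computations in [6]. Let $f_0=\sum_{k=0}^{D-1}(-1)^k\phi(2\cdot-k)$. Then $\|f_0\|^2=D/2$, while $|\hat f_0(\xi)|\le1/(2\cos(\xi/4))$ for $|\xi|<2\pi$. So (6.3) holds for any $t<1$ once $D$ is large. In the left-to-right ordering, $f_0(2^R\cdot)\in\mathcal T_{N_R+D+2a}$ for large $R$. Hence $\eta(\theta)\ge2\eta^*$, with equality for $\theta>\theta_0$ by Proposition 5.5.

### 6.3 The matching upper bound

We prove the following claim for a bit-reversed ordering. If $\lambda$ is sufficiently small, depending only on $\nu$, then
$$C_{N,M}^2\ge\lambda\qquad\text{whenever }N\ge2a\text{ and }M\ge(1+\tau)\eta^*N.\tag{6.4}$$
Part (iii) follows from (6.4), part (ii) and the continuity of $\tau$.

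Let $R$, $s$, $f$ and $d$ be as in Section 5.4. As there, we may assume that $M<2n$ and $\|d\|=1$. Define $t$ by
$$1+t=(1+s)(1+\tau).$$
By (5.4), $M\ge n(1+t)$, so $s<t<1$. Introduce the probability measure $\mu=\sum_l|\hat d_l|^2\delta_{r_l}$ on $[0,1]$. Lemma 5.2, applied to $\{l:r_l\le r\}$ and to $\{l:r_l\ge r\}$, gives
$$r-s\le\mu[0,r)\le\mu[0,r]\le r+s.\tag{6.5}$$
By (5.2) and (5.3), it is enough to show that
$$\mathcal E:=\int_{[0,t)}U\,d\mu-\lambda\int_{[t,1]}W\,d\mu-\lambda\ \ge\ 0.$$
We distinguish two cases according to the size of $s$.

**Case 1: $s$ is small.** The functions $U$ and $W$ are nonnegative and nonincreasing. Integrating (6.5) over their superlevel sets gives
$$\int_{[0,t)}U\,d\mu\ge\int_s^tU,\qquad\int_{[t,1]}W\,d\mu\le2sW(t)+\int_t^1W.$$
Using (6.1), and then $\int_\tau^tW\ge sW(t)$, we obtain
$$\mathcal E\ge\int_s^tU-\int_0^\tau U+\lambda\left(\int_\tau^tW-2sW(t)\right)\ge\int_s^tU-\int_0^\tau U-\lambda sW(0).$$
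A change of variable and Lemma 5.3(ii) give
$$\int_s^tU-\int_0^\tau U=\int_0^\tau\Big[(1+s)U\big(r+s(1+r)\big)-U(r)\Big]dr\ge s\tau\Big(U(t)-2\max_{[0,t]}|U'|\Big)\ge s\tau\big(h(1)-Ct\big).$$
Now $t\le\tau+2s$ and $W(0)=1+O(\lambda)$. By (6.2),
$$\mathcal E\ge s\lambda\,(w-C's-C'\lambda).$$
Put $s_0=w/(2C')$. Then $\mathcal E>0$ for all $s\le s_0$ once $\lambda$ is small.

**Case 2: $s>s_0$.** Let $q\ge1$ be the power of two with $1/(2q)<s\le1/q$. Since $q<1/s_0$, only finitely many values of $q$ occur. The sequence $d$ is supported on multiples of $q$, so $|\hat d_l|$ is constant on the cosets of $(n/q)\mathbb Z_n$.

Let $y_l\in[0,2)$ satisfy $y_l\equiv2l/n-1\pmod2$. Then $r_l=\min(y_l,2-y_l)$ and $W_0(r_l)=G(y_l)$, where
$$G(y)=\frac1{p(1-y)}-1,\qquad0\le y\le2.$$
The function $G$ is strictly convex and symmetric about $1$. It takes values in $[0,1]$ and has mean $w$. The average of $G(y_l)$ over a coset is
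$$\bar G(y)=\frac1q\sum_{j=0}^{q-1}G(y+2j/q)$$
for some $y\in[0,2/q)$. The function $\bar G$ is convex and symmetric about $1/q$.

If a coset does not meet $\{l:r_l<t\}$, then $y\in[t,2/q-t]\subset[1/(2q),3/(2q)]$. For such a coset,
$$\bar G(y)\le\frac12\left[\bar G\Big(\frac1{2q}\Big)+\bar G\Big(\frac3{2q}\Big)\right]=\frac1{2q}\sum_{j=0}^{2q-1}G\Big(\frac{j+1/2}q\Big)=:w_q.$$
The midpoint rule underestimates the integral of a strictly convex function, so $w_q<w$.

The remaining cosets have total mass at most $qm$, where now $m=\mu[0,t)$. Therefore $\int W_0\,d\mu\le w_q+qm$. By Lemma 5.3,
$$\mathcal E\ge m\big(U(t)-O(\lambda)\big)-\lambda(1+w_q)-O(\lambda^2).$$
By (6.5) and (5.1),
$$m\ge t-s=\frac{\tau(1+t)}{1+\tau},\qquad U(t)\ge\frac{h(1)}{1+t}.$$
Together with (6.2), these yield
$$\mathcal E\ge\tau h(1)-\lambda(1+w_q)-O(\lambda^2)=\lambda(w-w_q)-O(\lambda^2).$$
This is positive for small $\lambda$, uniformly over the finitely many $q$. The claim (6.4), and with it Theorem 4.2, is proved. ∎

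## 7. Proof of Theorem 4.3

For a general ordering there need be no complete scales to exploit. Instead, we show that a nearly critical ratio produces a function that is almost invisible to one band of frequencies. We then localize that function so that it is almost invisible to a wider band.

Suppose that $\eta(\theta)<\eta^*(1+\delta)$ with $0<\delta<1$. We must show that $\delta\ge e^{-C\theta^2}$. Here $C$ and $c$ denote positive constants that depend only on the wavelet and on $b$. Put $M(N)=\lceil(1+\delta)\eta^*N\rceil$. For a large $N$, let
$$N'=N+\lceil256\,\theta^2\delta N\rceil,\qquad M=M(N),\qquad P=P_M,\qquad P'=P_{M(N')}.$$
By hypothesis,
$$\|f\|\le\theta\|Pf\|\quad(f\in\mathcal T_N),\qquad\|f\|\le\theta\|P'f\|\quad(f\in\mathcal T_{N'}).\tag{7.1}$$

**Lemma 7.1.** *For large $N$ there are $i\in(N,N']$ and $g\in\mathcal T_{N'}$ such that*
$$\langle g,\varphi_i\rangle=1,\qquad\|g\|\le2\theta,\qquad\|Pg\|\le\frac1{8\theta}.$$

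*Proof.* Let $Q$ and $\Pi$ be the orthogonal projections onto $\mathcal T_N$ and $P\mathcal T_N$. Let $X$ be multiplication by the indicator of the image of $[-a\delta/2,a+a\delta/2]$ in the circle. All but finitely many elements of $\Omega$ are fixed by $X$. The Fourier coefficients $x_k$ of the indicator are $O(1/|k|)$, so
$$\|[P,X]\|_{HS}^2=2\sum_k\min(|k|,M)|x_k|^2=O(\log N).$$
By (7.1), $\Pi=PQT$ for an operator $T$ with $\|T\|\le\theta$. Since $(1-X)PQ=[P,X]Q+P(1-X)Q$, it follows that, for fixed $\theta$ and $\delta$,
$$\operatorname{tr}(X\Pi)=N-\|(1-X)\Pi\|_{HS}^2=N-O(\log N).$$
On the other hand, $\operatorname{tr}(XP)\le\epsilon a(1+\delta)M\le(1+3\delta)N+2$.

For large $N$ we have $X\varphi_i=\varphi_i$ for all $i>N$. As $P-\Pi$ is an orthogonal projection,
$$\sum_{N<i\le N'}\|(P-\Pi)\varphi_i\|^2\le\operatorname{tr}\big(X(P-\Pi)\big)\le4\delta N.$$
Some $i$ in this range therefore satisfies $\|(P-\Pi)\varphi_i\|\le1/(8\theta)$. Choose $g_0\in\mathcal T_N$ with $Pg_0=\Pi\varphi_i$. Then $\|g_0\|\le\theta$, and $g=\varphi_i-g_0$ has the required properties. ∎

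*Proof of Theorem 4.3.* **Step 1: the coarse part of $g$ is small.** Let $E$ be the orthogonal projection onto $V_J$, and suppose that $n=2^Jb\le M$. The formula for $\langle f,e_l\rangle$ in Proposition 5.5 and the decay of $\hat\phi$ give
$$\|(1-P)E\|^2\le\max_{l_0}\sum_{\substack{l\equiv l_0\ (\mathrm{mod}\ n)\\|l|\ge M/2}}|\hat\phi(2\pi l/n)|^2\le\frac{C2^J}N.$$
Choose $J$ with $c\theta^{-4}N\le2^J\le2c\theta^{-4}N$, where $c$ is small enough that $n\le M$ and $\|(1-P)E\|\le1/(16\theta^2)$. Then
$$\|Eg\|\le\|Pg\|+\|E(1-P)\|\,\|g\|\le\frac1{4\theta}.\tag{7.2}$$
Since $\langle g,\varphi_i\rangle=1$, the function $\varphi_i$ does not lie in $V_J$. It is therefore a wavelet of scale at least $J$. Let $D$ be the orthogonal projection onto the span of the wavelets of scale at least $J$ in $\mathcal T_{N'}$. Then $D\varphi_i=\varphi_i$ and $g=Eg+Dg$.

**Step 2: a localizing function.** Let $K$ be the rank of $P'-P$. For large $N$ we have $1\le K\le C\theta^2\delta N$. Fix $x_0\in\operatorname{supp}\varphi_i$ and put
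$$\chi(x)=\sum_{K\le k\le2^J}\frac{\cos(2\pi\epsilon k(x-x_0))}k,\qquad H=\chi(x_0)=\|\chi\|_\infty,$$
where an empty sum is zero. Then $|\chi'|\le2\pi2^J$ and
$$H\ge\log(2^J/K)\ge\log\big(c\,\theta^{-6}\delta^{-1}\big).\tag{7.3}$$
Regarding $\chi$ as a multiplication operator, we claim that
$$\|(P'-P)\chi\|\le1,\qquad\|[P,\chi]\|\le C,\qquad\|[D,\chi]\|\le C.\tag{7.4}$$

The first operator has squared Hilbert–Schmidt norm at most $\frac K2\sum_{k\ge K}k^{-2}\le1$.

For the second, let $\tilde\chi$ be the corresponding sum of sines. The partial sums of $\sum_k\sin(ky)/k$ are uniformly bounded [18], so $|\tilde\chi|\le C$. Let $S$ be the projection onto the span of $\{e_l:l\ge l_0\}$. Since $\chi+i\tilde\chi$ has only positive frequencies, $(1-S)(\chi+i\tilde\chi)S=0$. Hence $\|[S,\chi]\|=\|(1-S)\chi S\|\le C$. The operator $P$ is a difference of two such projections.

For the third, write $D=\sum_{j\ge J}D_j$ according to scale. The kernel of $D_j$ is bounded by $C2^j$ and vanishes when its arguments are more than $a2^{-j}$ apart on the circle. The bound on $\chi'$ and Schur's test give $\|[D_j,\chi]\|\le C2^{J-j}$. Summing over $j$ completes the proof of (7.4).

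**Step 3: testing stability.** Consider
$$f=D\chi g=[D,\chi]g+\chi g-\chi Eg\in\mathcal T_{N'}.$$
We have $P'\chi g=(P'-P)\chi g+[P,\chi]g+\chi Pg$. By Lemma 7.1, (7.2) and (7.4),
$$\|P'f\|\le C\|g\|+H\big(\|Pg\|+\|Eg\|\big)\le C\theta+\frac{3H}{8\theta}.$$
On the support of $\varphi_i$ we have $|\chi-H|\le C$, so
$$\|f\|\ge|\langle f,\varphi_i\rangle|=|\langle g,\chi\varphi_i\rangle|\ge H-C\theta.$$
Now (7.1) gives $H-C\theta\le C\theta^2+3H/8$, whence $H\le C\theta^2$. By (7.3), $\delta\ge e^{-C\theta^2}$ after enlarging $C$. ∎

## 8. Conclusions and future work

For Daubechies wavelets, the factor two between the critical ratio and the stable sampling ratio in [6] is caused by the left-to-right ordering. Bit reversal reduces it to $1+O(\theta^{-2})$. For large $\theta$ this is exactly optimal among coarse-to-fine orderings, and no ordering reduces the factor to $1$.

Two questions are left open. First, we have not computed $\theta_1$. For $\theta_0<\theta\le\theta_1$, our results show only that bit reversal minimizes $\eta(\theta)-\eta^*$ among coarse-to-fine orderings up to a factor two. Second, the bound in Theorem 4.3 is much smaller than $\theta^{-2}$, so we do not know whether an ordering that mixes scales can do better than bit reversal.
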